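# Statistical–Computational Gaps in Learning Butterfly Matrices and Their Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A butterfly matrix $Z$ of size $N\times N$ has $O(N\log N)$ parameters, and one example $(x,Zx+\text{noise})$ provides $N$ output values. Exhaustive search therefore learns an orthogonal butterfly matrix, or a product of a few of them, from about $\log N$ Gaussian examples. We ask how many examples an efficient learner needs, and answer this question in the low-degree polynomial model. For one butterfly matrix the answer is $\sqrt N$, up to logarithmic factors. A spectral method succeeds with $O(\sqrt N)$ examples, whereas with $N^{1/2-\varepsilon}$ noisy examples no estimator of degree $N^{\varepsilon/21}$ does noticeably better than returning zero. For products of five or more butterfly matrices the answer is $N$, as for dense matrices: given $m$ examples, every estimator of degree $N^{1/137}$ has normalized squared error at least $1-m/N-o(1)$. Both lower bounds follow from one estimate on the joint cumulants of a random butterfly matrix.

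## 1. Introduction

Learning a fast linear transform is the problem of estimating a matrix $Z\in\mathbb R^{N\times N}$ from input–output examples, knowing that it is a product of sparse structured factors. The standard parameterization is the *butterfly* structure of the fast Fourier transform (Definition 2.1). Butterfly matrices and their products replace dense layers in neural networks [5, 6, 7]. Their orthogonal and unitary versions are used in recurrent networks and in parameter-efficient fine-tuning [13, 17].

We study the basic regression form of this problem. The learner observes $X$ and
$$
Y=ZX+\sigma W, \tag{1.1}
$$
where $X,W\in\mathbb R^{N\times m}$ have independent standard Gaussian entries and $Z$ is orthogonal. The *risk* of an estimator $F$ is
$$
\mathcal R(F,Z):=\tfrac1N\,\mathbb E\,\|F(X,Y)-Z\|_F^2 . \tag{1.2}
$$
This is the excess prediction error per coordinate on a fresh input. The zero estimator has risk $1$. There are two natural benchmarks:

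1. *Least squares* ignores the structure. It runs in polynomial time and needs on the order of $N$ examples.
2. *Exhaustive search* over the factors needs only about $\log N$ examples (Proposition 3.2), but takes exponential time.

Guarantees of the second kind are one argument for structured layers [1, 6]. They leave open whether a saving in parameters can be turned into a saving in examples *efficiently*. To our knowledge, no efficient method with a guarantee for $m\ll N$, and no computational lower bound, was known for (1.1).

This paper answers the question for estimators of low polynomial degree. For constant noise and accuracy, the number of examples needed is as follows, up to logarithmic factors.

| Orthogonal matrix $Z$ | Unlimited computation | Degree $\operatorname{polylog}N$ |
|---|---|---|
| One butterfly matrix | $1$ | $\sqrt N$ |
| Product of $k\ge5$ butterfly matrices, $k$ fixed | $1$ | $N$ |
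| Unstructured | $N$ | $N$ |

Polynomial-time algorithms attain the last column. The lower bounds are unconditional theorems about polynomial estimators, and they extend to degree $N^{\Omega(1)}$. They are evidence of hardness for general noise-tolerant algorithms, not a proof of it (Remark 4.3).

### 1.1. Related work

**Butterfly factorization.** When the whole matrix is available, its factors can be recovered by successive rank-one approximations, as shown by Zheng, Riccietti and Gribonval [27]. Quasi-optimal approximation guarantees are given in [14, 22]. We use the partition into disjoint rank-one blocks from [27]. Our spectral method applies the Monarch projection of Dao et al. [7] to an empirical cross-covariance matrix.

**Learning from matrix–vector products.** Efficient algorithms reconstruct a butterfly matrix from $\tilde O(\sqrt N)$ *chosen* products with $Z$ and $Z^\top$ [16, 18]. Amsel et al. [1] give query bounds for general matrix families, using algorithms that enumerate the family. They also show that about $\sqrt N$ queries are necessary for relative-error approximation by general butterfly matrices. That barrier is information-theoretic. For the risk (1.2) there is no such barrier, and the obstruction we find is computational.

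**Low-degree lower bounds.** Low-degree polynomials are a standard model of efficient inference [11]. For one butterfly matrix we use the cumulant inequality of Schramm and Wein [24]. Our work lies in bounding the cumulants, and the partial traces of them that random inputs create.

**Fast matrices that look random.** Under cryptographic assumptions, certain matrices with almost linear-time multiplication are indistinguishable from random ones [3, 25]. These constructions differ from butterfly layers. Pillai, Smith and Vaikuntanathan [23] show that Kac's walk fools polynomials of degree $D$ after $N\operatorname{poly}(D,\log N)$ rotations. Related quantum results concern alternating diagonal matrices [21] and a parallel Kac walk with random wiring [19]. Theorem 4.1 uses a fixed wiring with $\frac52N\log_2N$ gates for all degrees up to a power of $N$, and it gives the relative error needed for estimation. Its proof follows the Fourier method of Diaconis and Shahshahani [8], and uses hypercontractivity by degree as in [9].

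### 1.2. Summary

The main contributions are the following.

1. We bound the cumulant tensors of a random butterfly matrix at every order (Proposition 2.6).
2. We locate the low-degree threshold for one butterfly matrix at $\sqrt N$ examples (Theorems 3.3 and 3.4).
3. We show that a product of five random butterfly matrices behaves like a uniformly random orthogonal matrix for polynomials of degree $N^{1/137}$. Consequently the threshold for such products is $N$ (Theorems 4.1 and 4.2).

Section 2 proves the cumulant estimate. Section 3 treats one butterfly matrix, Section 4 treats products, and Section 5 lists open questions. Routine proofs are in the appendices.

**Notations.** Throughout, $N=2^J$ with $J\ge2$, and rows and columns are indexed by $\{0,1\}^J$. We write $[n]=\{1,\dots,n\}$ and use $\oplus$ for bitwise addition. The Euclidean norm of a matrix or tensor is $\|\cdot\|_F$, and the operator norm is $\|\cdot\|$. For set partitions, $|\pi|$ is the number of blocks and $\pi\vee\pi'$ is the finest common coarsening. The letter $C$ denotes absolute constants.

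## 2. Cumulants of a random butterfly matrix

### 2.1. Definition and properties of the model

**Definition 2.1 (Butterfly matrices).** A *butterfly factor of level* $\ell\in[J]$ is a matrix $G$ such that $G_{uv}=0$ unless $u$ and $v$ agree outside bit $\ell$. An *orthogonal butterfly matrix* is a product $G_1\cdots G_J$, where $G_\ell$ is an orthogonal butterfly factor of level $\ell$. The set of products of $k$ orthogonal butterfly matrices is denoted $\mathcal B_k$.

To an entry $e=(a,b)$ we associate the strings
$$
v_\ell(e):=(b_1,\dots,b_\ell,a_{\ell+1},\dots,a_J),\qquad 0\le\ell\le J .
$$
Thus $v_0(e)=a$ and $v_J(e)=b$. We say that $e$ *visits* the $J+1$ vertices $(\ell,v_\ell(e))$.

**Lemma 2.2 (see [27]).** *Let $Z=G_1\cdots G_J\in\mathcal B_1$. Then $Z_e=\prod_{\ell=1}^J(G_\ell)_{v_{\ell-1}(e),v_\ell(e)}$. For each $\ell$, the sets $\{e:v_\ell(e)=v\}$ partition the entries into $N$ rectangles of size $2^\ell\times2^{J-\ell}$. On each rectangle, $Z$ is the outer product of two unit vectors.*

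*Proof.* Only $G_\ell$ can change bit $\ell$, so a single path from $a$ to $b$ contributes to $Z_{ab}$. The entries whose path visits $(\ell,v)$ form a rectangle. That rectangle contains the support of the product of column $v$ of $G_1\cdots G_\ell$ with row $v$ of $G_{\ell+1}\cdots G_J$, and $Z$ equals this product there. Both vectors have unit norm. ∎

**Definition 2.3 (Random butterfly matrices).** Let
$$
H_\ell:=I_{2^{\ell-1}}\otimes\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_{2^{J-\ell}},
$$
and let $\Xi_0,\dots,\Xi_J$ be diagonal matrices of independent uniform signs $\xi_\ell(v)$. We denote by $\nu_1$ the law of $\Xi_0H_1\Xi_1\cdots H_J\Xi_J\in\mathcal B_1$, and by $\nu_k$ the law of a product of $k$ independent such matrices.

By Lemma 2.2, a matrix $Z\sim\nu_1$ has entries
$$
Z_{ab}=N^{-1/2}(-1)^{a\cdot b}\prod_{\ell=0}^J\xi_\ell\big(v_\ell(a,b)\big). \tag{2.1}
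$$

We recall the classical properties of joint cumulants [15]. They are multilinear and satisfy
$$
\kappa(A_1,\dots,A_n)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}\mathbb E\prod_{r\in P}A_r,
\qquad
\mathbb E\prod_{r=1}^nA_r=\sum_\pi\prod_{P\in\pi}\kappa(A_P), \tag{2.2}
$$
where $\pi$ ranges over the partitions of $[n]$ and $A_P=(A_r)_{r\in P}$. A cumulant vanishes if its arguments split into two nonempty independent families. In particular, it vanishes if $n\ge2$ and one argument is constant. Finally,
$$
\kappa(BB',A_{[p]})=\kappa(B,B',A_{[p]})+\sum_{S\subseteq[p]}\kappa(B,A_S)\,\kappa(B',A_{[p]\setminus S}). \tag{2.3}
$$

For $Z\sim\nu_1$, define the tensor
$$
K_n(e^1,\dots,e^n):=\kappa(Z_{e^1},\dots,Z_{e^n}).
$$
It has $n$ *slots*. Slot $r$ carries a row index and a column index, $e^r=(a^r,b^r)$. For a partition $\pi$ of $[n]$, let $K_\pi$ be the tensor product of the $K_{|P|}$, $P\in\pi$, each placed on the slots of its block.

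**Lemma 2.4.**

*(i) If $K_n(e^1,\dots,e^n)\ne0$, then every vertex is visited by an even number of the $e^r$. Moreover, the graph on $[n]$ that joins two slots when they visit a common vertex is connected.*

*(ii) $K_n=0$ for odd $n$, and $K_2((a,b),(a',b'))=\delta_{aa'}\delta_{bb'}/N$.*

*(iii) For each slot $r$, the $N$ slices of $K_n$ obtained by fixing $b^r$ are pairwise orthogonal and have norm $\|K_n\|_F/\sqrt N$.*

*Proof.* Flipping one sign $\xi_\ell(v)$ preserves the law of $Z$, and negates the cumulant if $(\ell,v)$ is visited an odd number of times. Different components of the graph depend on disjoint sets of signs, so they are independent. This proves (i). Applying (i) at levels $0$ and $J$ gives (ii).

By (i) at level $J$, on the support of $K_n$ the index $b^r$ is the $\oplus$-sum of the other column indices. The slices therefore have disjoint supports. Adding a fixed string to all column indices permutes the vertices of each level, so by (2.1) it leaves $|K_n|$ unchanged. The slices therefore have equal norms. ∎

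### 2.2. Norm of the cumulant tensors

Call a sequence of partitions *monotone* if each refines the next.

**Fact 2.5.** *There are at most $(np)^n$ monotone sequences of $p\ge1$ partitions of $[n]$.*

*Proof.* For each $r\in[n]$, record the first time, if any, at which $r$ is not the minimum of its block, and the minimum of its block at that time. There are at most $1+p(n-1)\le np$ possible records for each $r$. The partition at any time is generated by the links recorded up to that time. ∎

**Proposition 2.6.** *For every $n\ge1$, we have $\|K_n\|_F\le(2n^2J)^n\,N^{(2-n)/4}$.*

*Proof.* We count the tuples in the support of $K_n$. Given such a tuple, let $\pi_\ell$ be the partition of $[n]$ according to the value of $v_\ell(e^r)$, and set
$$
\pi_{\le\ell}:=\pi_0\vee\dots\vee\pi_\ell,\qquad \pi_{\ge\ell}:=\pi_\ell\vee\dots\vee\pi_J .
$$
By Lemma 2.4(i), $|\pi_\ell|\le n/2$ and $\pi_0\vee\dots\vee\pi_J$ has a single block.

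Fix $\ell$, and form a bipartite multigraph on the blocks of $\pi_{\le\ell}$ and the blocks of $\pi_{\ge\ell}$. Each block of $\pi_\ell$ gives one edge, joining the two blocks that contain it. Any two intersecting blocks on opposite sides are joined in this way. Since $\pi_{\le\ell}\vee\pi_{\ge\ell}$ has a single block, the multigraph is connected. Hence
$$
|\pi_{\le\ell}|+|\pi_{\ge\ell}|\le|\pi_\ell|+1\le n/2+1 . \tag{2.4}
$$

Bit $i$ of the row index appears in each of $v_0,\dots,v_{i-1}$, so it is constant on the blocks of $\pi_{\le i-1}$. Bit $i$ of the column index appears in each of $v_i,\dots,v_J$, so it is constant on the blocks of $\pi_{\ge i}$. Given the monotone sequences $(\pi_{\le0},\dots,\pi_{\le J-1})$ and $(\pi_{\ge J},\dots,\pi_{\ge1})$, the tuple is thus determined by
$$
\sum_{i=1}^J\big(|\pi_{\le i-1}|+|\pi_{\ge i}|\big)=\sum_{\ell=0}^J\big(|\pi_{\le\ell}|+|\pi_{\ge\ell}|\big)-2\le(J+1)\Big(\frac n2+1\Big)-2
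$$
bits. By Fact 2.5, the support has at most $(nJ)^{2n}2^{n/2}N^{n/2+1}$ elements.

There are at most $n^n$ ordered partitions of $[n]$. By (2.1) and (2.2), each entry of $K_n$ therefore has modulus at most $n^nN^{-n/2}$. This gives $\|K_n\|_F^2\le(n^2J)^{2n}2^{n/2}N^{1-n/2}$. ∎

## 3. Learning one butterfly matrix

### 3.1. Estimators and the statistical benchmark

**Definition 3.1 (Degree of an estimator).** An estimator $F$ has *degree at most $D$* if, for every fixed $X$, each entry of $F(X,Y)$ is a polynomial of degree at most $D$ in $Y$.

The dependence on $X$ may be arbitrary, so pseudo-inverses and any other preprocessing of the inputs are allowed. The output need not be structured. We write $\mathcal R(F,\nu)$ for the average of $\mathcal R(F,Z)$ over $Z\sim\nu$. A lower bound on $\mathcal R(F,\nu_k)$ is also a lower bound on the worst-case risk over $\mathcal B_k$.

Without computational constraints, a standard covering argument (Appendix A) gives the following.

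**Proposition 3.2.** *For all $k,m\ge1$ there is an estimator $F$ such that, for every $Z\in\mathcal B_k$,*
$$
\mathcal R(F,Z)\le C(1+\sigma^2)\,\frac{kJ\log(2kJm)}m .
$$

For fixed $k$, $\sigma$ and accuracy, $O(\log N\log\log N)$ examples are thus enough.

### 3.2. A spectral method

**Algorithm 1.**

1. Compute $S=YX^\top/m$.
2. Cut $S$ into the $N$ blocks $S_v$ given by Lemma 2.2 at level $\lfloor J/2\rfloor$.
3. Replace each $S_v$ by its rank-one truncated SVD, and return the resulting matrix.

**Theorem 3.3.** *Let $Z\in\mathcal B_1$ and $m\ge\sqrt N$. Algorithm 1 uses $O(N^2m)$ operations and has risk at most $C(1+\sigma^2)\sqrt N/m$.*

*If step 3 instead replaces $S_v$ by $(S_vS_v^\top)^JS_v$, the estimator has degree at most $2J+1$. Its risk is at most $CJ^2(1+\sigma^2)\sqrt N/m$ whenever this quantity is at most $1$.*

The proof is in Appendix B. The algorithm uses only one of the $J+1$ partitions of Lemma 2.2, and one might expect to gain by combining them. The next theorem shows that, at polylogarithmic degree, the gain is at most polylogarithmic.

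### 3.3. Optimality of the square root

**Theorem 3.4.** *Let $\sigma>0$ and $D\ge1$, and assume that*
$$
m\le\frac{\min(\sigma^2,\sigma^4)\,\sqrt N}{32\,(D+1)^{20}J^4}. \tag{3.1}
$$
*Then every estimator $F$ of degree at most $D$ satisfies $\mathcal R(F,\nu_1)\ge1-N^{-1/2}$.*

For fixed $\sigma,\varepsilon>0$ and large $N$, condition (3.1) holds when $m\le N^{1/2-\varepsilon}$ and $D\le N^{\varepsilon/21}$. For $\sigma\ge1$, Theorems 3.3 and 3.4 also agree in their dependence on the noise.

### 3.4. Proof of the lower bound (Theorem 3.4)

We use the following result, written with ordered tuples in place of multi-indices.

**Theorem 3.5 (Schramm and Wein [24, Theorem 2.2]).** *Let $(z,u)\in\mathbb R\times\mathbb R^p$ have finite moments of all orders, and let $w$ be an independent standard Gaussian vector. Every polynomial $f$ of degree at most $D$ satisfies*
$$
\mathbb E\,(f(u+w)-z)^2\ge\mathbb Ez^2-\sum_{t=0}^D\frac1{t!}\sum_{i_1,\dots,i_t\in[p]}\kappa(z,u_{i_1},\dots,u_{i_t})^2 .
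$$

We will apply it for fixed $X$ and then average over $X$. The averaging produces partial traces of $K_n$. For a set $M$ of disjoint pairs of slots, let $\operatorname{tr}_M$ be the operation that sets $b^r=b^s$ and sums over the common value, for each $\{r,s\}\in M$.

In general one such trace can multiply the Frobenius norm by $N^{1/2}$, which is too much for our purpose. The crux of the proof is that, for $K_n$, each trace costs only $N^{1/4}$ in the bound of Proposition 2.6.

**Lemma 3.6.** *If $M$ consists of $q$ disjoint pairs in $\{2,\dots,n\}$, then*
$$
\|\operatorname{tr}_MK_n\|_F\le(2n^4J)^n\,N^{(2-n+q)/4}.
$$

#### 3.4.1. The lemma implies the theorem

Fix $X$, and let $\Gamma_n(X)$ be the tensor with entries
$$
\kappa\big(Z_{a^1b^1},(ZX)_{a^2i_2},\dots,(ZX)_{a^ni_n}\big)=\sum_{b^2,\dots,b^n}K_n(e^1,\dots,e^n)\prod_{r=2}^nX_{b^ri_r},
$$
where $i_2,\dots,i_n\in[m]$. Apply Theorem 3.5 to each entry of $Z$, with $u=ZX/\sigma$. Summing over the entries and averaging over $X$ gives
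$$
N\,\mathcal R(F,\nu_1)\ge N-\sum_{\substack{2\le n\le D+1\\ n\text{ even}}}\frac{\mathbb E\|\Gamma_n(X)\|_F^2}{\sigma^{2(n-1)}(n-1)!}. \tag{3.2}
$$

Expand the monomial in $X$ into Wick products [12, Chapter 3]:
$$
\prod_{r=2}^nX_{b^ri_r}=\sum_M\ \prod_{\{r,s\}\in M}\delta_{b^rb^s}\delta_{i_ri_s}\ \ {:}\!\!\prod_{r\text{ unmatched}}\!\!X_{b^ri_r}{:}\ .
$$
Here $M$ ranges over the partial matchings of $\{2,\dots,n\}$, of which there are at most $n^n$. A linear combination of Wick products of order $p$ in independent standard Gaussians, with coefficient tensor $c$, has second moment at most $p!\,\|c\|_F^2$.

If $M$ has $q$ pairs, then $m^{n-1-q}$ tuples $(i_2,\dots,i_n)$ satisfy its constraints. The contribution of $M$ to $\Gamma_n(X)$ therefore has expected squared norm at most
$$
(n-1)!\;m^{n-1-q}\,\|\operatorname{tr}_MK_n\|_F^2 .
$$
Put $j=n-1-q$. Since $n$ is even, $2q\le n-2$, so $n/2\le j\le n-1$. The triangle inequality and Lemma 3.6 give
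$$
\frac{\mathbb E\|\Gamma_n(X)\|_F^2}{(n-1)!}\le(2n^5J)^{2n}\sqrt N\max_{n/2\le j\le n-1}\Big(\frac m{\sqrt N}\Big)^{j}.
$$

Let $\gamma=\min(\sigma^2,\sigma^4)$. For each such $j$ we have $\sigma^{-2(n-1)}\le\gamma^{-j}$, and $m/(\gamma\sqrt N)\le1$ by (3.1). The term of order $n$ in (3.2) is thus at most
$$
\sqrt N\,\Big(\frac{16\,n^{20}J^4\,m}{\gamma\sqrt N}\Big)^{n/2}\le\sqrt N\,2^{-n/2}.
$$
These bounds sum to at most $\sqrt N$ over the even $n\ge2$, which proves Theorem 3.4. ∎

#### 3.4.2. Proof of Lemma 3.6

For $q=0$ the claim follows from Proposition 2.6, so assume $q\ge1$. To a partition $\pi$ of $[n]$ associate the multigraph whose vertices are the blocks of $\pi$ and whose edges are the pairs of $M$. For the one-block partition this graph is connected, and every edge is a loop.

*Step 1: removing the loops.* Since $Z$ is orthogonal, $\sum_bZ_{ab}Z_{a'b}$ is constant. By (2.3), for any entries $A_1,\dots,A_p$ of $Z$ with $p\ge1$,
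$$
\sum_b\kappa(Z_{ab},Z_{a'b},A_{[p]})=-\sum_{S\subseteq[p]}\sum_b\kappa(Z_{ab},A_S)\,\kappa(Z_{a'b},A_{[p]\setminus S}). \tag{3.3}
$$

Suppose that the graph of $\pi$ is connected and that $\{r,s\}\in M$ is a loop at a block $P$. Then $|P|\ge3$. Otherwise no other edge would meet $P$, and connectivity would force $P=[n]$, although slot $1$ is unmatched.

So (3.3) applies, and gives $\operatorname{tr}_MK_\pi=-\sum_{\pi'}\operatorname{tr}_MK_{\pi'}$. The sum is over the partitions obtained by splitting $P$ into two parts that separate $r$ from $s$. The edge $\{r,s\}$ joins the two parts, so each new graph is connected. Splitting never creates a loop.

Process the $q$ edges in a fixed order, splitting whenever the current edge is a loop. This writes $\operatorname{tr}_MK_n$ as a signed sum of tensors $\operatorname{tr}_MK_\pi$ whose graphs are connected and loopless. The terms are indexed by sequences of $q$ successively finer partitions. By Fact 2.5 there are at most $(nq)^n\le n^{2n}$ terms.

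*Step 2: bounding a loopless term.* Order the blocks $P_1,\dots,P_f$ of $\pi$ so that each $P_i$ with $i\ge2$ has $q_i\ge1$ edges to earlier blocks. Then $\sum_{i\ge2}q_i=q$. Let $U_i$ be the contraction of the tensors on $P_1,\dots,P_i$ along all edges between these blocks. Thus $U_i$ is obtained by contracting $U_{i-1}$ with $K_{|P_i|}$ along $q_i$ column indices, and $U_f=\operatorname{tr}_MK_\pi$.

If $q_i\ge2$, the Cauchy–Schwarz inequality gives $\|U_i\|_F\le\|U_{i-1}\|_F\|K_{|P_i|}\|_F$. If $q_i=1$, Lemma 2.4(iii) gives the same bound with an additional factor $N^{-1/2}$. In both cases,
$$
\|U_i\|_F\le\|U_{i-1}\|_F\,\|K_{|P_i|}\|_F\,N^{(q_i-2)/4}.
$$
By Proposition 2.6,
$$
\|\operatorname{tr}_MK_\pi\|_F\le(2n^2J)^n\,N^{(2f-n)/4}\,N^{(q-2(f-1))/4}=(2n^2J)^nN^{(2-n+q)/4}.
$$
Multiplying by the number of terms proves the lemma. ∎

## 4. Learning products of butterfly matrices

### 4.1. Comparison with a dense random matrix

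Let $\mu$ be the Haar probability measure on the orthogonal group $O(N)$. For an integer $D\ge1$, set
$$
\theta:=32\,(2D)^{17}J^5N^{-1/8}.
$$
Note that $\theta\to0$ as $N\to\infty$ if $D\le N^{1/137}$.

**Theorem 4.1.** *Let $k\ge5$ and assume $\theta\le1/2$. Every real polynomial $f$ of degree at most $D$ in the matrix entries satisfies*
$$
|\mathbb E_{\nu_k}f-\mathbb E_\mu f|\le\theta^4\sqrt{\operatorname{Var}_\mu f},
\qquad
|\mathbb E_{\nu_k}f^2-\mathbb E_\mu f^2|\le160\,\theta^4\,\mathbb E_\mu f^2 .
$$

The second inequality transfers statistical lower bounds for dense matrices to low-degree lower bounds for $\mathcal B_k$.

**Theorem 4.2.** *Let $k\ge5$, $\sigma\ge0$ and $m\le N$, and assume $\theta\le1/2$. Every estimator $F$ of degree at most $D$ satisfies*
$$
\mathcal R(F,\nu_k)\ge(1-160\,\theta^4)\Big(1-\frac mN\Big).
$$
*The same holds if the Gaussian inputs are replaced by any $X\in\mathbb R^{N\times m}$ chosen independently of $Z$.*

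*Proof.* Fix $X$ and $W$. Each entry of $F(X,ZX+\sigma W)-Z$ is a polynomial of degree at most $D$ in $Z$. By Theorem 4.1, it suffices to show that $\mathbb E_\mu\|F-Z\|_F^2\ge N-m$.

Let $\Pi$ be the orthogonal projector onto the column space of $X$, and put $Z'=Z(2\Pi-I)$. If $Z\sim\mu$, then $Z'\sim\mu$. Since $Z'X=ZX$, both matrices give the same estimate $F$, and
$$
\|F-Z\|_F^2+\|F-Z'\|_F^2\ge\tfrac12\|Z-Z'\|_F^2=2\|I-\Pi\|_F^2\ge2(N-m).
$$
Taking expectations concludes the proof. ∎

When $\sigma=0$, the least-squares estimator $YX^+$ has degree one and risk exactly $1-m/N$. It is therefore asymptotically optimal, including the constant, among all estimators of degree at most $N^{1/137}$.

**Remark 4.3.** Low degree does not capture every efficient algorithm [4]. In particular, lattice reduction can exploit discrete weights when the examples are noiseless and given to high precision [10]. Our results should be read as evidence of general computational hardness only in the presence of noise.

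**Remark 4.4.** The proof below is unchanged if some of the five random factors are transposed, or if other independent orthogonal factors are inserted. The product $Z_1Z_2^\top Z_3Z_4^\top Z_5$ is a kaleidoscope matrix of width three [6], so Theorem 4.2 applies to that class. For even $J$ it also applies to products of five Monarch matrices [7], which contain $\mathcal B_5$.

### 4.2. Proof of the comparison (Theorem 4.1)

Let $V_h\subseteq(\mathbb R^N)^{\otimes h}$ be the space of *traceless* tensors, those annihilated by the contraction of any two indices. It is invariant under $g^{\otimes h}$ for $g\in O(N)$. Let $T_h$ be the restriction of $\mathbb E_{\nu_1}Z^{\otimes h}$ to $V_h$. The first ingredient is that $T_h$ gains a power of $N$ for every slot.

**Lemma 4.5.** *We have $T_1=T_2=T_3=0$, and $\|T_h\|_F\le(2h^3JN^{-1/8})^h$ for all $h\ge4$.*

*Proof.* By (2.2), $\mathbb E_{\nu_1}Z^{\otimes h}=\sum_\pi K_\pi$, where each tensor is viewed as a map from column indices to row indices. By Lemma 2.4(ii), $K_\pi=0$ if $\pi$ has a block of odd size. If $\pi$ has a block of size two, then $K_\pi$ contracts two indices, so it vanishes on $V_h$.

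Only partitions whose blocks all have size at least four remain. There are none if $h\le3$, and at most $h^h$ otherwise. Each has $|\pi|\le h/4$, so Proposition 2.6 gives
$$
\|K_\pi\|_F\le(2h^2J)^hN^{(2|\pi|-h)/4}\le(2h^2J)^hN^{-h/8}.
$$
Summing over $\pi$ proves the lemma. ∎

The second ingredient is a standard form of hypercontractivity, proved in Appendix C.

**Lemma 4.6.** *Equip either connected component of $O(N)$ with its uniform probability measure. Every polynomial $f$ of degree at most $h\le N-2$ satisfies $\|f\|_p\le(p-1)^{2h}\|f\|_2$ for all $p\ge2$.*

*Proof of Theorem 4.1.* Let $\mathcal P_h\subseteq L^2(\mu)$ be the space of polynomials of degree at most $h$. For $h\ge1$, let $\mathcal E_h$ be the orthogonal complement of $\mathcal P_{h-1}$ in $\mathcal P_h$, and let $L_h\in\mathcal E_h$ represent the functional $g\mapsto\mathbb E_{\nu_k}g$ on $\mathcal E_h$. Then
$$
\mathbb E_{\nu_k}g-\mathbb E_\mu g=\sum_{h=1}^{2D}\mathbb E_\mu[L_h\,g]\qquad\text{for all }g\in\mathcal P_{2D}. \tag{4.1}
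$$

Let $\Lambda_h$ be the set of irreducible unitary representations of $O(N)$ that occur in $(\mathbb C^N)^{\otimes h}$ and in no lower tensor power. Their matrix coefficients span the complexification of $\mathcal E_h$. Schur's orthogonality relations give
$$
\|L_h\|_2^2=\sum_{\tau\in\Lambda_h}\dim(\tau)\,\|\mathbb E_{\nu_k}\tau(Z)\|_F^2 .
$$

The orthogonal complement of $V_h$ is the sum of the ranges of the adjoints of the contractions. Each of these ranges is an equivariant copy of $(\mathbb R^N)^{\otimes(h-2)}$. Every $\tau\in\Lambda_h$ therefore occurs in the complexification of $V_h$, and $\dim\tau\le N^h$.

By independence, the restriction of $\mathbb E_{\nu_k}Z^{\otimes h}$ to $V_h$ is $T_h^k$. Since $\|T_h\|\le1$ and $k\ge5$, Lemma 4.5 gives $L_1=L_2=L_3=0$ and
$$
\|L_h\|_2\le N^{h/2}\|T_h\|_F^5\le\big(32\,h^{15}J^5N^{-1/8}\big)^h\le\Big(\frac\theta{(2D)^2}\Big)^h,\qquad4\le h\le2D. \tag{4.2}
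$$
Applying (4.1) to $g=f-\mathbb E_\mu f$ and using the Cauchy–Schwarz inequality proves the first claim, since $\sum_{h\ge4}(\theta/4)^h\le\theta^4$.

For the second claim, note that $\theta\le1/2$ implies $2D\le N-2$. On each component of $O(N)$, Hölder's inequality and Lemma 4.6 give
$$
|\mathbb E[L_hf^2]|\le\|L_h\|_{2D+1}\|f\|_{2+1/D}^2\le(2D)^{2h}(1+1/D)^{4D}\,\|L_h\|_2\|f\|_2^2 .
$$
The $L^2$ norm of $L_h$ on one component is at most $\sqrt2$ times its norm on $O(N)$. Averaging over the two components and using (4.2), we obtain
$$
|\mathbb E_\mu[L_hf^2]|\le\sqrt2\,e^4\,\theta^h\,\mathbb E_\mu f^2 .
$$
Now apply (4.1) to $g=f^2$, and use $\sum_{h\ge4}\theta^h\le2\theta^4$ and $2\sqrt2e^4<160$. ∎

## 5. Conclusion

For low-degree learners, the parameter count of a fast transform does not predict the number of examples it needs. One butterfly matrix needs about $\sqrt N$ examples, and a product of five needs as many as a dense matrix, although about $\log N$ examples determine both. Three questions remain.

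**Two, three or four factors.** The classes $\mathcal B_k$ are nested, so their thresholds for $k=2,3,4$ lie between $\sqrt N$ and $N$, up to logarithmic factors. We do not know the exponents.

**Dependence on the degree.** We have not optimized the powers of $D$. Sharp powers would describe how subexponential running time can be traded for examples.

**Hardness by reduction.** It would be valuable to derive these thresholds for all polynomial-time algorithms from a standard average-case assumption.

## References

[1] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, and D. Persson, *Query efficient structured matrix learning*, COLT, 2026.

[2] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[3] M. Braverman and S. Newman, *Practical secure delegated linear algebra with trapdoored matrices*, 2025.

[4] R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari, *The quasi-polynomial low-degree conjecture is false*, FOCS, 2025.

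[5] T. Dao, A. Gu, M. Eichhorn, A. Rudra, and C. Ré, *Learning fast algorithms for linear transforms using butterfly factorizations*, ICML, 2019.

[6] T. Dao et al., *Kaleidoscope: An efficient, learnable representation for all structured linear maps*, ICLR, 2020.

[7] T. Dao et al., *Monarch: Expressive structured matrices for efficient and accurate training*, ICML, 2022.

[8] P. Diaconis and M. Shahshahani, *Generating a random permutation with random transpositions*, Z. Wahrsch. Verw. Gebiete, 57 (1981).

[9] D. Ellis, G. Kindler, N. Lifshitz, and D. Minzer, *Product mixing in compact Lie groups*, STOC, 2024.

[10] D. Gamarnik and I. Zadik, *High dimensional linear regression using lattice basis reduction*, NeurIPS, 2018.

[11] S. B. Hopkins and D. Steurer, *Efficient Bayesian estimation from few samples: community detection and related problems*, FOCS, 2017.

[12] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

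[13] L. Jing et al., *Tunable efficient unitary neural networks and their application to RNNs*, ICML, 2017.

[14] Q.-T. Le, L. Zheng, E. Riccietti, and R. Gribonval, *Butterfly factorization with error guarantees*, SIAM J. Matrix Anal. Appl., 2025.

[15] V. P. Leonov and A. N. Shiryaev, *On a method of calculation of semi-invariants*, Theory Probab. Appl., 4 (1959).

[16] Y. Li, H. Yang, E. R. Martin, K. L. Ho, and L. Ying, *Butterfly factorization*, Multiscale Model. Simul., 13 (2015).

[17] W. Liu et al., *Parameter-efficient orthogonal finetuning via butterfly factorization*, ICLR, 2024.

[18] Y. Liu, X. Xing, H. Guo, E. Michielssen, P. Ghysels, and X. S. Li, *Butterfly factorization via randomized matrix-vector multiplications*, SIAM J. Sci. Comput., 43 (2021).

[19] C. Lu, M. Qin, F. Song, P. Yao, and M. Zhao, *Parallel Kac's walk generates PRU*, preprint, 2025.

[20] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

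[21] Y. Nakata, C. Hirche, M. Koashi, and A. Winter, *Efficient quantum pseudorandomness with nearly time-independent Hamiltonian dynamics*, Phys. Rev. X, 7 (2017).

[22] D. Persson, P. G. Beckman, T. Chen, D. Halikias, and C. Musco, *A recursive butterfly factorization with optimality guarantees*, arXiv:2607.29361, 2026.

[23] N. S. Pillai, A. Smith, and V. Vaikuntanathan, *On the pseudo-mixing of Kac's walk*, preprint, 2026.

[24] T. Schramm and A. S. Wein, *Computational barriers to estimation from low-degree polynomials*, Ann. Statist., 50 (2022).

[25] V. Vaikuntanathan and O. Zamir, *Improving algorithmic efficiency using cryptography: Trapdoored matrices and applications*, preprint, 2025.

[26] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[27] L. Zheng, E. Riccietti, and R. Gribonval, *Efficient identification of butterfly sparse matrix factorizations*, SIAM J. Math. Data Sci., 5 (2023).

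## Appendix A. Proof of Proposition 3.2

Up to a permutation of the indices, an orthogonal butterfly factor is block diagonal with $N/2$ blocks in $O(2)$. Discretize each block to precision $1/(kJ\sqrt m)$ in operator norm, which takes at most $16kJ\sqrt m$ points. By telescoping, this gives a set $\mathcal N\subseteq\mathcal B_k$ with
$$
\log|\mathcal N|\le\tfrac12kJN\log(16kJ\sqrt m)
$$
that contains a matrix $Z^*$ with $\|Z^*-Z\|\le m^{-1/2}$. Let $\hat Z$ minimize $\|Y-Z'X\|_F$ over $Z'\in\mathcal N$.

For $Z'\in\mathcal N$, put $E=Z'-Z$ and $Q(Z')=\|EX\|_F^2-2\sigma\langle W,EX\rangle$. Then $\hat Z$ minimizes $Q$, so
$$
\mathbb EQ(\hat Z)\le\mathbb EQ(Z^*)=m\|Z^*-Z\|_F^2\le N .
$$
Let $\lambda=1/(4(1+\sigma^2))$, and let $s_i\le2$ be the singular values of $E$. Integrating over $W$ and then over $X$ gives
$$
\mathbb Ee^{-\lambda Q(Z')}\le\mathbb Ee^{-\lambda\|EX\|_F^2/2}=\prod_i(1+\lambda s_i^2)^{-m/2}\le e^{-\lambda m\|E\|_F^2/4}.
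$$
Thus $\exp\big(\lambda(\frac m4\|Z'-Z\|_F^2-Q(Z'))\big)$ has mean at most $1$. Summing over $\mathcal N$ and applying Jensen's inequality yields
$$
\mathbb E\Big[\frac m4\|\hat Z-Z\|_F^2-Q(\hat Z)\Big]\le\frac{\log|\mathcal N|}\lambda .
$$
The risk is therefore at most $4/m+4\log|\mathcal N|/(\lambda mN)$. ∎

## Appendix B. Proof of Theorem 3.3

Computing $S$ costs $O(N^2m)$. The $N$ singular value decompositions cost $O(N^{3/2})$ each, which is within the same bound since $m\ge\sqrt N$.

Fix a rectangle $A\times B$, let $Z_v$ and $S_v$ be the corresponding blocks, and put $\eta=\|S_v-Z_v\|$. For one example $(x,y)$, the vector $(y_A/\sqrt{1+\sigma^2},\,x_B)$ is Gaussian of dimension $d\le3\sqrt N$. Its covariance has identity diagonal blocks and off-diagonal block $Z_v/\sqrt{1+\sigma^2}$, so it has norm at most $2$.

By [26, Theorem 4.6.1], with probability at least $1-2e^{-t}$ the empirical covariance is within
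$$
C\Big(\sqrt{\frac{d+t}m}+\frac{d+t}m\Big)
$$
of the true one in operator norm. Since $m\ge\sqrt N$ and $4J+2\le10\sqrt N$, integrating this tail gives
$$
(\mathbb E\eta^p)^{1/p}\le\eta_0:=C\Big(\frac{(1+\sigma^2)\sqrt N}m\Big)^{1/2}\qquad\text{for }1\le p\le4J+2. \tag{B.1}
$$

Let $\hat S_v$ be the rank-one truncation of $S_v$. By Lemma 2.2, $Z_v$ has rank one, so $\|\hat S_v-S_v\|\le\eta$. The matrix $\hat S_v-Z_v$ then has rank at most two and norm at most $2\eta$, whence $\|\hat S_v-Z_v\|_F^2\le8\eta^2$. Averaging over the $N$ blocks shows that Algorithm 1 has risk at most $8\eta_0^2$.

For the polynomial variant, recall that $\|Z_v\|=1$. The largest singular value of $S_v$ is within $\eta$ of $1$. The others, of which there are fewer than $\sqrt N$, are at most $\eta$. Hence
$$
\|(S_vS_v^\top)^JS_v-\hat S_v\|_F\le(1+\eta)\big((1+\eta)^{2J}-1\big)+N^{1/4}\eta^{2J+1}.
$$
The right-hand side is a polynomial in $\eta$ of degree $2J+1$ with nonnegative coefficients. By Minkowski's inequality and (B.1), its $L^2$ norm is at most its value at $\eta_0$. If $\eta_0\le1/(2J)$, this value is at most $CJ\eta_0$, which proves the second claim. ∎

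## Appendix C. Proof of Lemma 4.6

Multiplication by a fixed reflection preserves degrees, so it suffices to treat $SO(N)$. For the metric induced by the Frobenius norm, its Ricci curvature is $(N-2)/4$ [20, Chapter 5]. Let $\Delta$ be its Laplacian. The theorems of Bakry–Émery and Gross [2, Chapter 5] give
$$
\|e^{t\Delta}g\|_p\le\|g\|_2\qquad\text{for }t=\frac{2\log(p-1)}{N-2}.
$$

Let $E_{ab}$ denote the matrix units. The matrices $A_{ab}=(E_{ab}-E_{ba})/\sqrt2$, $a<b$, form an orthonormal basis of the Lie algebra. They satisfy
$$
-\sum_{a<b}A_{ab}^2=\frac{N-1}2I,\qquad
-2\sum_{a<b}A_{ab}\otimes A_{ab}=\sum_{a,b}E_{ab}\otimes E_{ba}-\sum_{a,b}E_{ab}\otimes E_{ab}\preceq I .
$$
The last inequality holds because the first sum is the swap operator and the second is positive semidefinite.

On the matrix coefficients of $(\mathbb R^N)^{\otimes j}$, the operator $-\Delta$ acts through the Casimir operator. This is a sum of $j$ terms of the first kind above and $\binom j2$ terms of the second. Thus $-\Delta$ preserves the polynomials of degree at most $h$, and its eigenvalues there are at most
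$$
\frac{h(N-1)}2+\binom h2\le h(N-2).
$$
Taking $g=e^{-t\Delta}f$ gives $\|f\|_p\le e^{th(N-2)}\|f\|_2=(p-1)^{2h}\|f\|_2$. ∎
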